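# A fidelity staircase for projected POVM-based shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample mean of classical shadows is usually not a physical state, and a standard remedy is to project it onto the density matrices. Acharya, Saha and Sengupta observed that, for the GHZ state, the fidelity of this projected shadow falls as qubits are added. We determine what it falls to. For $N$ Pauli-6 samples of the $n$-qubit GHZ state, the fidelity is asymptotically a staircase with values $0$, $1/4$, $3/8$ and $1$. The steps lie at $N\approx(4/3)^n$, $(19/6)^{n/2}$ and $3^n$, and we find the exact crossover at the upper two. The plateaus arise because the projection puts half of its weight on the directions in which a shadow fluctuates most. The same mechanism produces fidelity $1/2$ with targets whose true fidelity is zero or exponentially small.

## I. Introduction

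Classical shadows [1] turn each measurement of an unknown $n$-qubit state into a matrix whose expectation is that state. The mean of $N$ such matrices has unit trace, but it usually has negative eigenvalues. When a physical state is wanted, one commonly takes the nearest density matrix [2–4]. Acharya, Saha and Sengupta [5] applied this projection to shadows built from single-qubit informationally complete POVMs. In their simulations of the GHZ state, projecting reduces the fluctuations of the fidelity, but the fidelity then falls as $n$ grows at fixed $N$.

What does it fall to, and which state does the projection return when samples are scarce? Guţă *et al.* [3] proved that $O(n3^n/\epsilon^2)$ Pauli-basis samples recover a pure state to trace distance $\epsilon$. Grewal *et al.* [6] point out that the underlying variance bound is tight for product states, and they reach $\widetilde O(2^n)$ samples with a different design and estimator. The error of linear inversion has been described by Wigner-type random matrices [7–9], and imposing positivity is known to bias fidelities [10]. To our knowledge, the projected shadow has not been determined below the sample size at which it succeeds.

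In this work, we determine it for the GHZ state and the Pauli-6 POVM:

| Number of samples | Limiting fidelity | Projected shadow |
|---|---|---|
| $N\ll(4/3)^n$ | $0$ | overlaps no fixed vector |
| $n^4(4/3)^n\ll N\ll(19/6)^{n/2}$ | $1/4$ | pure, keeps one GHZ branch at random |
| $(19/6)^{n/2}\ll N\ll3^n$ | $3/8$ | rank two, with eigenvalues $3/4$ and $1/4$ |
| $N\gg3^n$ | $1$ | close to the GHZ state |

The eigenvectors behind the plateaus resemble those centered on high-degree vertices of sparse random graphs [11, 12]. We control the rest of the spectrum with an inequality of Brailovskaya and van Handel [13], which builds on Ref. [14]. The middle step requires a finer argument, because two exponentially large eigenvalues must be compared to additive precision $o(1)$.

## II. Projected Shadows with the Pauli-6 POVM

Throughout, $n\to\infty$ and $N=N(n)$. We write $a\ll b$ for $a/b\to0$. Limits of random quantities, and the symbols $o_P$ and $O_P$, are meant in probability. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_2$.

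### A. Measurement and projection

The Pauli-6 POVM has elements $M_a=\frac13|a\rangle\langle a|$, where $|a\rangle$ runs over the eigenstates of $\sigma^x,\sigma^y,\sigma^z$. Measuring every qubit of $\rho$ gives the shadow

$$\hat\rho=\bigotimes_{j=1}^n\hat\rho_{a_j},\qquad \hat\rho_a=3|a\rangle\langle a|-\mathbb I .$$

It satisfies $\mathbb E\hat\rho=\rho$ and $\|\hat\rho\|=2^n$.

Let $\bar\rho$ be the mean of $N$ independent shadows $\hat\rho^{(i)}$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The *projected shadow* $\omega$ is the density matrix closest to $\bar\rho$ in Frobenius norm. Explicitly [2, 3],

$$\omega=(\bar\rho-\tau)_+,\qquad \tau=\max_k\frac{\lambda_1+\dots+\lambda_k-1}{k}.\tag{1}$$

In particular, $\tau\ge\max\{0,\lambda_1-1\}$. The fidelity with a pure target $\psi$ is $F=\langle\psi|\omega|\psi\rangle$.

### B. The second moment of a shadow

Since $\hat\rho_a^2=3|a\rangle\langle a|+\mathbb I$, we have

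$$V:=\mathbb E\hat\rho^2=\mathcal N^{\otimes n}(\rho),\qquad\mathcal N(X)=X+2\,\mathrm{tr}(X)\,\mathbb I .\tag{2}$$

Put $\Lambda=\|V\|$ and $\theta=\sqrt{\Lambda/N}$. The identity $\mathrm{tr}\,V=5^n$ gives $\Lambda\ge(5/2)^n$. Expanding $V$ in the reduced states of $\rho$ gives $\Lambda\le3^n$, which is the variance bound behind Ref. [3].

## III. The Fidelity of the GHZ State

### A. The staircase

Let $u_0=|0^n\rangle$, $u_1=|1^n\rangle$ and $\psi=(u_0+u_1)/\sqrt2$. Define

$$\delta=\frac{(19/6)^{n/2}}{N}.$$

**Theorem 1.** *Let $\rho=|\psi\rangle\langle\psi|$.*

*(i) If $N\ll(4/3)^n$, then $F\to0$.*

*(ii) If $n^4(4/3)^n\ll N\ll3^n$, there are random variables $g_n$, converging in law to a standard Gaussian, such that*

$$F=\frac14+\frac1{4\max\{2,\sqrt{1+2\delta^2g_n^2}\}}+o_P(1).$$

*Thus $F\to1/4$ when $\delta\to\infty$, and $F\to3/8$ when $\delta\to0$.*

*(iii) If $3^n/N\to\mu\in[0,\infty)$, then, with $z_*=\frac12+\sqrt{\frac14+\frac\mu2}$,*

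$$F\to\frac{z_*}{2z_*-1}\,\min\Big\{z_*-\sqrt{\mu/3},\ \tfrac12\big(1+z_*-\sqrt{\mu/2}\big)\Big\}.$$

The curve in (iii) equals $1$ at $\mu=0$ and tends to $3/8$ as $\mu\to\infty$. In particular, the factor $n$ in the guarantee of Ref. [3] is unnecessary here.

### B. What the plateaus retain of the state

To see what the plateaus measure, we let the coherence vary. Let $Q$ be the projector onto the span of $u_0,u_1$, and regard this span as a qubit. For $-1\le c\le1$, put

$$\rho_c=\tfrac12Q+\tfrac c2\big(|u_0\rangle\langle u_1|+|u_1\rangle\langle u_0|\big).$$

The GHZ state is $\rho_1$.

**Proposition 2.** *Let $\rho=\rho_c$ and $n^4(4/3)^n\ll N\ll3^n$. Up to $o_P(1)$, the matrix $2Q\omega Q$ is the qubit state with Bloch vector*

$$\frac{\big(c,\ 0,\ \sqrt2\,\delta g_n\big)}{\max\{2,\sqrt{c^2+2\delta^2g_n^2}\}},$$

*where $g_n$ converges in law to a standard Gaussian.*

The true GHZ fidelity of $\rho_c$ is $\frac12+\frac c2$. On the upper plateau the projected shadow reports $\frac14+\frac c8$. On the lower plateau it reports $\frac14$ for every $c$, including the orthogonal state $\rho_{-1}$.

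Informally, the columns $\bar\rho u_0$ and $\bar\rho u_1$ consist mostly of noise and have length about $\theta\gg1$. Each creates an eigenvalue near $\theta$, whose eigenvector has half of its weight on $u_j$. The coherence couples these two eigenvectors with strength of order one, while the two column lengths differ by a random amount of order $\delta$. The middle step occurs where these effects are equal.

## IV. Results for Other States

### A. A general guarantee

Call a sequence of states, pure or mixed, *gapped* if $\Lambda\ge2.77^n$ and the following holds for some constants $r\in\mathbb N$ and $0<\gamma<1$. The $r$ largest eigenvalues of $V$ are $(1-o(1))\Lambda$, and the next eigenvalue $\Lambda'$ is at most $\gamma^2\Lambda$. We then write $Q$ for the projector onto the top $r$ eigenvectors.

For $\rho_c$, Eq. (2) gives

$$V=\tfrac12\mathrm{diag}(3,2)^{\otimes n}+\tfrac12\mathrm{diag}(2,3)^{\otimes n}+\tfrac c2\big(|u_0\rangle\langle u_1|+|u_1\rangle\langle u_0|\big).$$

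So $\rho_c$ is gapped, with $r=2$, the same $Q$ as before, and $\Lambda=(3^n+2^n+|c|)/2$. The next eigenvalue is $\Lambda'=(\frac23+o(1))\Lambda$. Every string of Hamming weight one is an eigenvector with that eigenvalue.

**Theorem 3.** *Let $\rho$ be gapped, and let $x$ be a nonrandom unit vector.*

*(i) If $N\ll4^n/\Lambda$, then $\langle x|\omega|x\rangle\to0$. This part holds for all states.*

*(ii) If $n^44^n/\Lambda\ll N\ll\Lambda$, then $\omega$ has rank at most $r$ with probability tending to one, and*

$$\mathrm{tr}(Q\omega)\to\tfrac12,\qquad\langle x|\omega|x\rangle=\langle x|Q\omega Q|x\rangle+o_P(1).$$

*(iii) If $N\gg\Lambda$, then $\|\omega-\rho\|\to0$.*

When $r=1$ and $u$ is the top eigenvector of $V$, part (ii) says that the fidelity with any target $x$ is $\frac12|\langle u|x\rangle|^2+o_P(1)$. The following examples refer to this range of $N$.

### B. Examples

**1. Product states and unbalanced GHZ states.** Take $\sqrt p\,u_0+\sqrt{1-p}\,u_1$ with fixed $p\in(\frac12,1]$. Then $\Lambda\sim p3^n$, $\Lambda'\sim\max\{\frac23p,1-p\}3^n$, and $u$ approaches $u_0$. There is a single plateau at $F=p/2$. For a product state its height is $1/2$.

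**2. The W state.** Here $V$ has nonnegative entries and preserves the Hamming weight $w$. Its row sums in sector $w$ are

$$3^n\Big(\frac23\Big)^w\Big[\frac{4+w}6+\frac{w(5-w)}{6n}\Big].$$

This is $\frac23\,3^n$ for $w=0$ and at most $(\frac59+o(1))3^n$ otherwise, so $u=|0^n\rangle$. The projected shadow is pure, and its fidelity with W tends to $0$. Its fidelity with $|0^n\rangle$, which is orthogonal to W, tends to $1/2$.

**3. Noisy states.** Depolarize each qubit of $|0^n\rangle$ to Bloch length $q\in[0.54,1)$. Then $V=\mathrm{diag}(\frac{5+q}2,\frac{5-q}2)^{\otimes n}$. The projected fidelity with $|0^n\rangle$ tends to $1/2$, although the true fidelity is $(\frac{1+q}2)^n$. For the GHZ state under the same noise, the projected populations of $u_0$ and $u_1$ sum to $1/2+o_P(1)$, while their true sum is exponentially small.

## V. Discussions

Ref. [5] considered projection as a way to trade bias for variance. Our results show the cost of that trade. For the GHZ state, the entries of $Q\hat\rho Q$ have second moments $O((3/2)^n)$, so the unprojected fidelity estimate is accurate once $N\gg(3/2)^n$. From there up to the scale $3^n$, projection replaces a correct value by one between $1/4$ and $3/8$. The noisy examples show that it can also overestimate a fidelity by an exponential factor.

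The results have three limitations. First, the lowest step is located only within a factor $n^4$. Second, the statements are asymptotic, and the exponential rates involved are close together, so we do not claim that the steps are resolved at the sizes simulated in Ref. [5]. Third, we treat only Pauli-6. The tetrahedral POVM has the same $V$, but it has different higher moments and lacks spin-flip symmetry. Its staircase, and that of Pauli-4, remain open.

## Appendix

### 1. Moments of a single shadow

**Lemma 1.** *For every state and every matrix $A$,*

$$\mathbb E|\mathrm{tr}(A\hat\rho)|^2\le2^n\|A\|_2^2,\qquad\|\mathbb E\,\hat\rho V\hat\rho\|\le(5+\sqrt7)^n.$$

*Proof.* The first bound is known [15], and we include the short argument. Expand $A=\sum_P\alpha_PP$ in Pauli strings, and let $|P|$ be the weight of $P$. Then $\mathrm{tr}(A\hat\rho)=\sum'\pm3^{|P|}\alpha_P$, where the sum is over strings compatible with the measured axes. Since $\sum'3^{|P|}=4^n$, Cauchy–Schwarz bounds the squared modulus by $4^n\sum'3^{|P|}|\alpha_P|^2$. Each $P$ is compatible with probability $3^{-|P|}$, and $\|A\|_2^2=2^n\sum_P|\alpha_P|^2$. This proves the first bound.

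For the second, note that $\langle x|\mathbb E\hat\rho V\hat\rho|x\rangle=\mathrm{tr}[(\rho\otimes\rho\otimes|x\rangle\langle x|)\,T^{\otimes n}]$, where

$$T=\sum_{a,b}M_a\otimes M_b\otimes\hat\rho_a\hat\rho_b^2\hat\rho_a .$$

Summing over the six outcomes gives

$$\sum_aM_a\otimes\hat\rho_a^2=\tfrac52+\tfrac12\sum_k\sigma^k\otimes\sigma^k,\qquad\sum_aM_a\otimes\hat\rho_a\sigma^k\hat\rho_a=\tfrac12(\sigma^k\otimes\mathbb I-\mathbb I\otimes\sigma^k).$$

In terms of swap operators, it follows that $T=5+\frac52\mathsf S_{13}+\frac12(\mathsf S_{12}-\mathsf S_{23})$. The last two terms anticommute, and $(\mathsf S_{12}-\mathsf S_{23})^2\le3$. Hence $\|T\|\le5+\sqrt7$. ∎

For $\rho_c$ we need sharper bounds. Define

$$\kappa=2(1+2^{-1/2})^n,\qquad K=\mathrm{diag}(1,\tfrac34)^{\otimes n}+\mathrm{diag}(\tfrac34,1)^{\otimes n},\qquad|x|_K^2=\langle x|K|x\rangle.$$

The matrix $K$ commutes with $Q$, and $|x|_K^2\le2\|x\|^2$. Let $\mathcal A$ be the event that no qubit is measured along $z$.

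**Lemma 2.** *For $\rho=\rho_c$, we have $V\le3^nK$ and*

$$\mathbb E|\mathrm{tr}(A\hat\rho)|^2\le\kappa\|A\|_2^2,\tag{A1}$$

$$\mathbb E\|\hat\rho x\|^4\le(19/2)^n|x|_K^4,\tag{A2}$$

$$\mathbb E|\hat\rho u_j|_K^4=O(8^n),\tag{A3}$$

$$\mathbb E\big[\|\hat\rho x\|^2\mathbf 1_{\mathcal A}\big]\le2(5/3)^n\|x\|^2.\tag{A4}$$

*Proof.* Since $\rho_c\le Q$, the expectation of a nonnegative quantity is at most the sum of its expectations in the states $u_0$ and $u_1$. This gives $V\le3^nK$. In either state the qubits are independent, so by spin-flip symmetry it suffices to compute for one qubit in $|0\rangle$. Its outcome is $|0\rangle$ with probability $\frac13$, and each equatorial outcome has probability $\frac16$.

For (A1), use the normalized Pauli basis. The second-moment matrix of $\hat\rho_a$ is $\frac12\begin{pmatrix}1&1\\1&3\end{pmatrix}$ on $\{\mathbb I,\sigma^z\}$ and $\frac32\mathbb I$ on $\{\sigma^x,\sigma^y\}$. Its norm is $1+2^{-1/2}$.

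For (A2), the matrix $\mathbb E\,\hat\rho_a^2\otimes\hat\rho_a^2$ has eigenvalues $\frac{19}2,7,4,\frac92$ on $|00\rangle$, $|01\rangle+|10\rangle$, $|01\rangle-|10\rangle$, $|11\rangle$, respectively. It is therefore at most $\frac{19}2\mathrm{diag}(1,\frac34)^{\otimes2}$. Take tensor powers and evaluate on $x\otimes x$.

For (A3), consider the squared length of $\hat\rho_a|j\rangle$, weighted by either diagonal factor of $K$. For one factor it is at most $4$ on $z$ outcomes and equals $\frac{31}{16}$ otherwise. For the other factor the values are $3$ and $\frac{39}{16}$. Both second moments are below $8$.

For (A4), the equatorial outcomes contribute $\frac53\mathbb I$ to $\mathbb E\hat\rho_a^2$. ∎

Because $\frac53<1+2^{-1/2}<\sqrt{19/6}$, we have

$$(5/3)^n/N=o(\delta),\qquad\sqrt{\kappa/N}=o(1+\delta).\tag{A5}$$

### 2. The error of the sample mean

Write $Y_i=\hat\rho^{(i)}-\rho$, $E=\bar\rho-\rho$ and $Q^\perp=\mathbb I-Q$. We use one external result, Theorem 2.14 of the arXiv version of Ref. [13], in the following form.

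*Let $X$ be a sum of independent centered Hermitian $2^n\times2^n$ matrices, each of norm at most $R$. Put $s^2=\|\mathbb EX^2\|$ and $v^2=\sup_{\|A\|_2=1}\mathbb E|\mathrm{tr}(AX)|^2$. With probability at least $1-2(2/e)^n$,*

$$\|X\|\le\|X_{\rm free}\|+C\big(\sqrt{vs}\,n^{3/4}+v\sqrt n+R^{1/3}s^{2/3}n^{2/3}+Rn\big),\tag{A6}$$

*where $C$ is universal.*

Here $X_{\rm free}=L+L^\dagger$ with $L=\sum_kA_k\otimes\ell_k$. The Hermitian matrices $A_k$ satisfy $\sum_kA_kAA_k=\mathbb E[XAX]$ for all $A$. The $\ell_k$ are free creation operators, so $\ell_j^\dagger\ell_k$ is the identity if $j=k$ and zero otherwise.

**Lemma 3.** *Let $\rho$ be gapped and $N\gg n^44^n/\Lambda$. For nonrandom unit vectors $x,y$:*

*(a) $\mathbb E|\langle x|E|y\rangle|^2=o(\theta^2)$.*

*(b) $\mathbb E\|E^2x-Vx/N\|^2=o(\theta^4)$.*

*(c) $\|Q^\perp EQ^\perp\|\le\sqrt{\Lambda'/N}+o_P(\theta)$.*

*Proof.* Part (a) follows from Lemma 1. Since $5+\sqrt7<2.77^2$, that lemma also gives

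$$\|\mathbb EY_1VY_1\|\le\|\mathbb E\hat\rho V\hat\rho\|=o(\Lambda^2).$$

For (b), expand $E^2=N^{-2}\sum_{i,l}Y_iY_l$. Its mean is $(V-\rho^2)/N$. Applied to $x$, the centered terms with $i=l$ have total second moment at most $4^{n+1}\Lambda/N^3=o(\theta^4)$. Two terms with $i\ne l$ are uncorrelated unless they involve the same pair of indices. Their total second moment is therefore at most $2N^{-2}\|\mathbb EY_1VY_1\|=o(\theta^4)$.

For (c), apply (A6) to $X=Q^\perp EQ^\perp$. We have $s\le\theta$, $v\le(4/5)^{n/2}\theta$ and $R\le2^{n+1}/N=o(\theta/n^2)$, so the error term is $o(\theta)$. Moreover,

$$\|L\|^2=\|\mathbb EX^2\|\le\Lambda'/N,\qquad\|L^2\|^2=\|\mathbb E[X(\mathbb EX^2)X]\|\le N^{-2}\|\mathbb EY_1VY_1\|=o(\theta^4).$$

Finally,

$$\|L^\dagger L+LL^\dagger\|=\left\|\begin{pmatrix}LL^\dagger&L^2\\L^{\dagger2}&L^\dagger L\end{pmatrix}\right\|\le\|L\|^2+\|L^2\|.$$

Hence $\|X_{\rm free}\|^2\le\|L\|^2+3\|L^2\|$, which proves (c). ∎

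### 3. Proof of Theorem 3

*(i)* In this range $1\ll\theta\ll2^n/N$. Let $|a\rangle$ be the product state observed in the first sample. That sample contributes $2^n/N$ to $\langle a|\bar\rho|a\rangle$. Conditionally on $a$, the other samples contribute a nonnegative mean and a variance of at most $\theta^2$. Hence $\lambda_1\ge(1-o_P(1))2^n/N$.

By Eq. (1), $\omega\le\bar\rho^2/(\lambda_1-1)^2$ whenever $\lambda_1>1$. Since $\mathbb E\|\bar\rho x\|^2\le1+\theta^2$, the claim follows.

*(ii)* Put $B=Q^\perp\bar\rho Q$ and $D=Q^\perp\bar\rho Q^\perp$. These differ from the corresponding blocks of $E$ by at most $1=o(\theta)$ in norm. Apply Lemma 3 to a basis of the range of $Q$, and read off the blocks $QE^2Q$ and $Q^\perp E^2Q$. This gives

$$QEQ=o_P(\theta),\quad B^\dagger B=\theta^2(Q+o_P(1)),\quad DB=o_P(\theta^2),\quad\|D\|\le(\gamma+o_P(1))\theta.\tag{A7}$$

Fix $\gamma'\in(\gamma,1)$. Uniformly for $z\ge\gamma'\theta$,

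$$(z-D)^{-1}B=B/z+(z-D)^{-1}DB/z=B/z+o_P(1).\tag{A8}$$

On the range of $Q$, define

$$G(z):=Q\bar\rho Q+B^\dagger(z-D)^{-1}B=Q\rho Q+\theta^2/z+o_P(\theta).\tag{A9}$$

The eigenvectors of $\bar\rho$ with eigenvalue $z\ge\gamma'\theta$ are exactly the vectors $e+(z-D)^{-1}Be$ with $G(z)e=ze$. The matrix $G(z)-z$ is strictly decreasing in $z$. It passes from positive definite to negative definite within $o_P(\theta)$ of $\theta$. So $\bar\rho$ has exactly $r$ eigenvalues above $\gamma'\theta$, all equal to $(1+o_P(1))\theta$.

By (A8), the corresponding orthonormal eigenvectors satisfy

$$v_k=\frac{e_k+Be_k/\theta}{\sqrt2}+o_P(1),\qquad e_k:=\sqrt2\,Qv_k .\tag{A10}$$

By (A7), the $e_k$ are orthonormal up to $o_P(1)$.

All other eigenvalues are below $\lambda_1-1$, so $\omega$ is a mixture of the $v_k$. This gives the rank bound and $\mathrm{tr}(Q\omega)\to\frac12$. Lemma 3(a) gives $\|B^\dagger x\|=o_P(\theta)$, which proves the last assertion.

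*(iii)* Lemma 3 shows that every block of $E$ is $O_P(\theta)$, so $\|E\|\to0$. Since $\bar\rho-\|E\|\le\rho$, we have $0\le\tau\le\|E\|$. Also $\bar\rho\ge-\|E\|$. Therefore $\|\omega-\bar\rho\|\le\|E\|$ and $\|\omega-\rho\|\le2\|E\|$. ∎

### 4. The splitting of the two branches

In this subsection $\rho=\rho_c$ and $n^4(4/3)^n\ll N\ll3^n$, so $\theta\to\infty$. Since $Q^\perp\rho_c=0$, each sample contributes a centered term to $B$ and to $D$. We first find the fluctuation of $B^\dagger B$. We then show that the rest of the resolvent term in (A9) shifts both branches equally.

**Lemma 4.** *There is a matrix $\Gamma=\mathrm{diag}(\Gamma_0,\Gamma_1)$, whose entries converge jointly in law to independent standard Gaussians, such that*

$$B^\dagger B=\big(\mathbb E\|Bu_0\|^2\big)Q+\theta\,[\delta\Gamma+o_P(1+\delta)].$$

*Proof.* Expand $B^\dagger B=N^{-2}\sum_{i,l}Q\hat\rho^{(i)}Q^\perp\hat\rho^{(l)}Q$. By (A1), the terms with $i\ne l$ contribute a second moment of at most $2\kappa\Lambda/N^2=2\theta^2\kappa/N$ to each entry.

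A term with $i=l$ equals $Q\hat\rho^2Q-(Q\hat\rho Q)^2$. The second part has expected norm $O(\kappa)$. The off-diagonal entry of the first part has modulus $(3/2)^n\mathbf 1_{\mathcal A}$, whose expectation is $1$. Writing $\xi_j=\|\hat\rho u_j\|^2$, we obtain

$$B^\dagger B=N^{-2}\sum_i\mathrm{diag}\big(\xi_0^{(i)},\xi_1^{(i)}\big)+\mathcal E,\qquad\mathbb E\|\mathcal E\|=O\big(\theta\sqrt{\kappa/N}\big).$$

By (A5), this error is admissible.

The variable $\xi_j$ is a product over qubits. The factor is $4$ for the $z$ outcome $j$, $1$ for the opposite $z$ outcome, and $\frac52$ otherwise. All $z$ outcomes in a sample agree, and their common value is a fair bit. Hence

$$\mathbb E\xi_j=\tfrac12(3^n+2^n),\quad\mathbb E\xi_j^2=\tfrac12\big[(\tfrac{19}2)^n+(\tfrac92)^n\big],\quad\mathbb E\xi_0\xi_1=(\tfrac{11}2)^n,\quad\mathbb E\xi_j^3\le(\tfrac{127}4)^n.$$

The variances are asymptotic to $\frac12(19/2)^n$, and the correlation tends to zero. Lyapunov's condition holds because $(127/4)^2/(19/2)^3<4/3$. The bivariate central limit theorem now applies, and the resulting fluctuations have scale

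$$N^{-3/2}\sqrt{\tfrac12(19/2)^n}=(1+o(1))\,\theta\delta .\qquad∎$$

**Lemma 5.** *Let $\phi$ be a smooth real function supported in $[-1,1]$, with $\phi(0)=0$. It may depend on $n$, provided each derivative is bounded uniformly. Then $\Phi=\theta^{-1}B^\dagger\phi(D/\theta)B$ satisfies*

$$\Phi=(\mathbb E\Phi_{00})\,Q+o_P(1+\delta),\qquad\mathbb E\Phi_{00}=o(\theta).$$

*Proof.* Fix $u,u'\in\{u_0,u_1\}$, and separate the last sample by writing

$$Bu/\theta=b+\beta,\qquad Bu'/\theta=b'+\beta',\qquad D/\theta=J+\Delta .$$

Here $b,b',J$ depend only on the first $N-1$ samples. For the last shadow $\hat\rho$, we have $\beta=Q^\perp\hat\rho u/(N\theta)$, similarly for $\beta'$, and $\Delta=Q^\perp\hat\rho Q^\perp/(N\theta)$. Note that $\|\Delta\|\le2^n/(N\theta)=o(1)$.

*Step 1: the vector $b$ stays small in the weighted norm.* Lemma 3(b), applied to $N-1$ samples, bounds $\|b\|^2$ by a variable that tends to $1$ in $L^2$. So $\|b\|^4$ is uniformly integrable. By (A7), $\|Jb\|\to0$. By (A3), $\mathbb E|b|_K^2=O(8^{n/2}/\Lambda)\to0$. Therefore

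$$\varepsilon:=|b|_K+3\min\{\|b\|,\|Jb\|\}\to0\quad\text{in }L^4 .$$

Since $\|(e^{itJ}-1)b\|\le\min\{2\|b\|,|t|\|Jb\|\}$, we have

$$|e^{itJ}b|_K\le(1+|t|)\,\varepsilon\quad\text{for all real }t.\tag{A11}$$

The same holds for $b'$.

Also, $|\phi(y)|\le C\min\{1,|y|\}$ gives $\mathbb E|\langle b|\phi(J)|b\rangle|\le C\,\mathbb E[\|b\|\varepsilon]\to0$. Repeating this with all $N$ samples proves $\mathbb E\Phi_{00}=o(\theta)$, uniformly in $\phi$.

*Step 2: expansion in one sample.* Write

$$\theta^{-1}\langle u|\Phi|u'\rangle=\langle b|\phi(J)|b'\rangle+\mathcal L+\mathcal R,$$

where $\mathcal L$ is the term of first order in $(\beta,\beta',\Delta)$. Use the Fourier representation $\phi(y)=\int\hat\phi(s)e^{isy}ds$, in which $\hat\phi$ decays faster than any power. Duhamel's formula, in its first and second order forms, reads

$$e^{is(J+\Delta)}-e^{isJ}=i\int_0^se^{i(s-t)(J+\Delta)}\Delta e^{itJ}dt$$

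$$=i\int_0^se^{i(s-t)J}\Delta e^{itJ}dt-\int_0^s\!\!\int_0^te^{i(s-t)J}\Delta e^{i(t-t')(J+\Delta)}\Delta e^{it'J}dt'dt .$$

It follows that $\mathcal L=\mathrm{tr}(A\hat\rho)/(N\theta)$, where $A$ is independent of the last sample and $\|A\|_2\le C(1+\|b\|)(1+\|b'\|)$. The conditional mean of $\mathcal L$ is zero.

Define $\alpha=\int(1+|t|)^{-4}\|\Delta e^{itJ}b\|\,dt$, and define $\alpha'$ likewise from $b'$. Every factor containing $J+\Delta$ above is unitary, so

$$|\mathcal R|\le C\big(\alpha\alpha'+\alpha\|\beta'\|+\|\beta\|\alpha'\big)+\|\beta\|\,\|\phi(J+\Delta)\beta'\|.\tag{A12}$$

*Step 3: the variance.* Put $\eta=(19/2)^{n/2}/(N\theta)^2$. By (A2), the $L^4$ norms of $\|\beta\|$ and $\|\beta'\|$ are $O(\sqrt\eta)$. By (A2), (A11) and Minkowski's inequality, those of $\alpha$ and $\alpha'$ are $o(\sqrt\eta)$.

The last term of (A12) is at most $C\|\beta\|(\|J\beta'\|+\|\Delta\|\|\beta'\|)$. Averaging over the first $N-1$ samples gives

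$$\mathbb E\big[\|J\beta'\|^2\mid\hat\rho\big]\le\langle\beta'|V|\beta'\rangle/\Lambda\le2|\beta'|_K^2 .$$

By (A3), the $L^4$ norm of $|\beta'|_K$ is $o(\sqrt\eta)$. Cauchy–Schwarz now gives $\mathbb E|\mathcal R|^2=o(\eta^2)$. By (A1), $\mathbb E|\mathcal L|^2=O(\kappa/(N\theta)^2)$.

Since $N\theta^2\eta^2\le2\delta^2$, the Efron–Stein inequality yields

$$\mathrm{Var}\,\langle u|\Phi|u'\rangle\le N\theta^2\,\mathbb E|\mathcal L+\mathcal R|^2=O(\kappa/N)+o(\delta^2).$$

By (A5), this is $o((1+\delta)^2)$.

*Step 4: the mean.* The global spin flip preserves $\rho_c$ and the POVM, so $\mathbb E\Phi_{00}=\mathbb E\Phi_{11}$. Conjugation by $\sigma^z$ on one qubit exchanges $\rho_c$ with $\rho_{-c}$ and reverses the sign of $\Phi_{01}$. Thus $2\,\mathbb E\Phi_{01}$ is the difference between the expectations of $\Phi_{01}$ in these two states.

We bound this difference by Lindeberg's method, changing the state of one sample at a time and expanding in that sample as in Step 2. The term $\mathcal L$ has mean zero in both states. The two outcome distributions agree outside $\mathcal A$, so only $\mathcal R\mathbf 1_{\mathcal A}$ contributes.

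By (A12), $|\mathcal R|\le C(\alpha+\|\beta\|)(\alpha'+\|\beta'\|)$. For every assignment of the two states to the other samples, $\mathbb E\|b\|^2\le1$ and $\mathbb E\|b'\|^2\le1$. Hence (A4) gives $\mathbb E|\mathcal R|\mathbf 1_{\mathcal A}\le C(5/3)^n/(N\theta)^2$. Summing over the $N$ replacements and using (A5),

$$|\mathbb E\Phi_{01}|\le C\frac{(5/3)^n}{N\theta}=o(\delta).\qquad∎$$

### 5. Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* By Lemma 3(c), $\|D\|\le0.85\,\theta$ with probability tending to one. Choose a smooth cutoff $\chi$ that equals $1$ on $[-0.85,0.85]$ and is supported in $[-0.9,0.9]$. For $z\in[0.95\,\theta,1.05\,\theta]$, put

$$\phi_z(y)=\chi(y)\Big(\frac1{z/\theta-y}-\frac\theta z\Big),$$

and let $\Phi(z)$ be the corresponding matrix from Lemma 5. On the event above,

$$G(z)=Q\bar\rho Q+B^\dagger B/z+\Phi(z).$$

The nonrandom function $m(z)=\mathbb E\|Bu_0\|^2/z+\mathbb E\Phi_{00}(z)$ is continuous and equals $\theta^2/z+o(\theta)$ uniformly. It therefore has a fixed point $z_0=(1+o(1))\theta$.

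By (A1) and (A5), $Q\bar\rho Q=\rho_c+o_P(1+\delta)$. Lemmas 4 and 5 then give

$$H:=G(z_0)-z_0=\rho_c+\delta\Gamma+o_P(1+\delta).$$

For $k=1,2$, the resolvent identity, together with (A7) and (A8), gives

$$G(\lambda_k)-G(z_0)=-(\lambda_k-z_0)(Q+o_P(1)).$$

The equation $G(\lambda_k)e_k=\lambda_ke_k$ thus becomes $He_k=(\lambda_k-z_0)(2e_k+o_P(1))$. It follows that $\lambda_k-z_0=O_P(1+\delta)$. Since the $e_k$ are asymptotically orthonormal,

$$\sum_{k=1}^2(\lambda_k-z_0)|e_k\rangle\langle e_k|=\tfrac12H+o_P(1+\delta).\tag{A13}$$

Only $\lambda_1$ and $\lambda_2$ can receive weight in Eq. (1), and a common shift does not change their weights. So, up to $o_P(1)$, the matrix $2Q\omega Q$ is the projection of (A13) onto the qubit states.

Put $g_n=(\Gamma_0-\Gamma_1)/\sqrt2$. The traceless part of (A13) is $\frac12\vec h\cdot\vec\sigma$, where

$$\vec h=\tfrac12(c,0,\sqrt2\,\delta g_n)+o_P(1+\delta).$$

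Its projection has Bloch vector $\vec h/\max\{1,|\vec h|\}$. Along subsequences where $\delta$ is bounded, the error is negligible because this map is Lipschitz. Along subsequences where $\delta\to\infty$, the error is $o_P(|\vec h|)$, because the limit of $g_n$ has no atom at zero. This proves the proposition. ∎

Eq. (A13) also gives $\lambda_1-\lambda_2=|\vec h|+o_P(1+\delta)$. For $c=1$, this yields the ranks and eigenvalues listed in the Introduction.

*Proof of Theorem 1.* Part (i) is a case of Theorem 3(i). Part (ii) is Proposition 2 with $c=1$, since $F=\langle\psi|Q\omega Q|\psi\rangle$. Part (iii) with $\mu=0$ is a case of Theorem 3(iii).

Now let $\mu>0$, so that $\theta^2\to\mu/2$. Since $\rho=Q\rho Q$, the matrices $B$ and $D$ are exactly blocks of $E$, and (A7)–(A9) remain valid. They give $G(z)=\rho+\theta^2/z+o_P(1)$. Hence $\lambda_2\to\sqrt{\mu/2}$, and $\lambda_1$ tends to the positive root $z_*$ of $z=1+\mu/(2z)$. The corresponding eigenvectors satisfy

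$$|\langle\psi|v_1\rangle|^2\to\frac1{1+\mu/(2z_*^2)}=\frac{z_*}{2z_*-1},\qquad\langle\psi|v_2\rangle\to0.$$

Put $t=\sqrt{\mu/3}$. Interlacing and Lemma 3(c) give $\lambda_3\le t+o_P(1)$.

For a matching lower bound, fix $k$ and take $k$ distinct strings $x_j$ of Hamming weight one. By Lemma 3(a) and (b), the vectors $(x_j+Ex_j/t)/\sqrt2$ are, up to $o_P(1)$, orthonormal eigenvectors of $E$ with eigenvalue $t$. Since $\bar\rho\ge E$, we conclude that $\lambda_k\to t$ for every fixed $k\ge3$.

In the maximum in Eq. (1), every term with $k\ge3$ is at most the larger of $\lambda_3$ and the term with $k=2$. For large fixed $k$, the limit of the term is arbitrarily close to $t$. The term with $k=1$ is asymptotically smaller than the term with $k=2$, because $z_*-1<\sqrt{\mu/2}$. Therefore

$$\tau\to\max\Big\{t,\ \tfrac12\big(z_*+\sqrt{\mu/2}-1\big)\Big\}.$$

The eigenvectors with $k\ge3$ together contribute at most $(\lambda_3-\tau)_+=o_P(1)$ to $F$. Hence $F=(\lambda_1-\tau)|\langle\psi|v_1\rangle|^2+o_P(1)$, which is the formula in (iii). ∎
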